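# Nearly Optimal Stepsizes for the Fletcher-Reeves Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, the best worst-case rate that positive stepsizes can give the unrestarted Fletcher-Reeves method on smooth convex functions. If the gradient is $L$-Lipschitz and a minimizer lies within distance $R$ of the starting point, a new line search gives the error $O(LR^2\log N/N)$ for a prescribed number $N$ of iterations. Conversely, for every large $\kappa$ we construct one strongly convex function, with condition number at most $\kappa$ and at most $\sqrt\kappa$ variables, on which every sequence of positive stepsizes needs $\Omega(\kappa)$ iterations to reduce the error by the factor $10^4$. The lower bound assumes neither descent directions nor decreasing function values.

**Key words:** convex optimization, conjugate gradient method, line search, worst-case complexity, lower bound.

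**AMS classification:** 65K05, 90C25, 90C60.

## 1. Introduction

Let $f$ be a differentiable function on $\mathbb R^n$ with gradient $g$. A conjugate gradient method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$. The Fletcher-Reeves (FR) method [8], the Dai-Yuan (DY) method [6] and the Polak-Ribière-Polyak (PRP) method take

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{1.3}$$

Norms are Euclidean, and no restarts are made anywhere in this paper.

Once $\beta_k$ is fixed, only the stepsize remains free. Grippo and Lucidi [10] and Dai [5] showed that this freedom can repair a method: suitable Armijo-type searches make the PRP method globally convergent. The searches in [5] inspect the next direction before accepting a step. Line search (A) of that paper combines the Armijo condition with

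$$g_{k+1}^Td_{k+1}\le-\sigma_1\|g_{k+1}\|^2,\qquad 0<\sigma_1\le1, \tag{1.4}$$

and gives $\liminf\|g_k\|=0$ for the FR method. Dai closes by asking whether such searches are worthwhile. We study a worst-case form of this question: *how fast can the FR method be made by its stepsizes alone?*

On convex quadratics, exact searches give the optimal order of convergence. Much less is known for other convex functions. The classical convergence proofs, starting with Al-Baali [1], rest on the divergence of a harmonic series and lead only to exponential iteration bounds. Crowder and Wolfe [4] and Powell [17] showed that a poor direction can do lasting harm when the searches are exact. Nemirovsky and Yudin [14] pointed out that classical conjugate gradient methods can lose their optimal complexity outside the quadratic case. Das Gupta, Freund, Sun and Taylor [7] obtained nonasymptotic bounds for exact searches on strongly convex functions, together with examples of a few iterations in which steepest descent is not beaten. These examples concern particular stepsizes, so they leave open whether other stepsizes could accelerate the method. Karimi and Vavasis [11] obtain the optimal rate, but do so by adding accelerated gradient steps.

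We prove two results. Let $f$ be convex with an $L$-Lipschitz gradient, and let a minimizer lie within distance $R$ of $x_1$.

First, a two-sided form of (1.4), with a constant *larger* than one, gives the FR method the error $O(LR^2\log N/N)$ at iteration $N$ (Theorem 2.4). The only parameter of the search is chosen from $N$. We know of no published polynomial bound for the unmodified FR method on this class.

Second, no positive stepsizes can improve this rate by more than the logarithm (Theorem 2.8 and Corollary 2.9). The stepsizes may increase $f$, may produce uphill directions, and may be chosen with full knowledge of $f$. The hard function is strongly convex, and its dimension is of the order of the square root of its condition number $\kappa$. It follows that, with the best positive stepsizes, the FR method needs $\Theta(\kappa)$ iterations in the worst case to reach a fixed small relative accuracy.

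For comparison, Nesterov's methods [15] attain $O(LR^2/N^2)$ and $O(\sqrt\kappa)$. Even steepest descent attains $O(LR^2/N^{1.27})$ and $O(\kappa^{0.79})$ with the positive stepsizes of Altschuler and Parrilo [2, 3]. Thus, when each method has its best positive stepsizes, the FR method is slower than steepest descent in the worst case.

## 2. Main results

Throughout we suppose that $g_1\ne0$ and that the following holds.

**Assumption 2.1** *(i) $f$ is convex on $\mathbb R^n$ and has a minimizer $x^*$ with $\|x_1-x^*\|\le R$; (ii) $f$ is differentiable, and*

$$\|g(x)-g(\tilde x)\|\le L\|x-\tilde x\|\qquad\text{for all }x,\tilde x\in\mathbb R^n. \tag{2.1}$$

Write $\Delta_k=f(x_k)-f(x^*)$. For the FR method put $p_0=0$, $p_k=d_k/\|g_k\|^2$ and $s_k=\alpha_k\|g_k\|^2$. Then

$$p_k=p_{k-1}-g_k/\|g_k\|^2,\qquad x_{k+1}=x_k+s_kp_k. \tag{2.2}$$

The quantity tested in (1.4) is the descent ratio

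$$r_k=-g_k^Td_k/\|g_k\|^2=1-g_k^Tp_{k-1}. \tag{2.3}$$

We have $r_1=1$. At a trial point, $r_{k+1}$ is computed from the last expression in (2.3). An exact search keeps $r_k=1$. Our search raises $r_k$ to a prescribed level and holds it there.

**Line Search (C).** *Fix $\sigma\ge2$. Accept any $\alpha_k>0$ for which*

$$\min\{r_k+\tfrac12,\ \sigma\}\le r_{k+1}\le\sigma+\tfrac12. \tag{2.4}$$

**Lemma 2.2** *Let Assumption 2.1 hold, and apply the FR method with line search (C). At each iteration the acceptable stepsizes form an interval with nonempty interior, $g_{k+1}\ne0$, and*

$$\Delta_k-\Delta_{k+1}\ge(r_{k+1}-1)s_k>0. \tag{2.5}$$

*Moreover, for $k\ge2\sigma-1$,*

$$r_k\ge\sigma,\qquad s_k\ge\frac1{2L\|p_k\|^2}. \tag{2.6}$$

**Proof** Suppose that $r_k\ge1$. The value of $r_{k+1}$ at the trial stepsize $\alpha$ is

$$\varphi(\alpha)=1-g(x_k+\alpha d_k)^Tp_k .$$

This function is continuous and nonincreasing, and $\varphi(0)=r_k+1$. Its limit as $\alpha\to\infty$ is at most 1, because $f$ is bounded below. The lower bound in (2.4) is at least $3/2$. Both $\varphi(0)$ and the upper bound exceed it by at least $1/2$. Hence the acceptable stepsizes form an interval with nonempty interior.

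Since $r_{k+1}>1$, we have $g_{k+1}\ne0$, and the induction continues. Convexity gives $\Delta_k-\Delta_{k+1}\ge-s_kg_{k+1}^Tp_k$, which is (2.5).

By (2.4), $r_k\ge\min\{(k+1)/2,\sigma\}$. When $r_k\ge\sigma$, relations (2.1), (2.3) and (2.4) yield

$$Ls_k\|p_k\|^2\ge(g_{k+1}-g_k)^Tp_k=1+r_k-r_{k+1}\ge\tfrac12 .$$

This proves (2.6). □

Because $\varphi$ is monotone, doubling and bisection find an acceptable stepsize in finitely many trials. Also, (2.4) implies $r_{k+1}-1\ge\frac25r_k$. So by (2.5) every accepted step satisfies the Armijo condition with constant $2/5$.

By (2.6), it remains to bound $\|p_k\|$. We follow a point of the search ray close to where the linearization of $f$ reaches $f(x^*)$. This device combines the idea of Polyak's stepsize [16] with the extrapolated point used for the heavy-ball method in [9].

**Lemma 2.3** *Under the conditions of Lemma 2.2, for all $k\ge1$,*

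$$\|p_k\|\le\frac{2\sigma R}{\Delta_k}\Big(\frac{\Delta_1}{\Delta_k}\Big)^{2/(\sigma-1)}. \tag{2.7}$$

**Proof** Translate so that $x^*=0$. Let $\gamma_k=r_k-\frac12$ if $r_k<\sigma$, and $\gamma_k=\sigma$ otherwise. By (2.4), the sequence $\gamma_k$ is nondecreasing, and

$$r_k-\tfrac12\le\gamma_k\le\sigma,\qquad r_{k+1}-1\ge(1-1/\sigma)\gamma_k. \tag{2.8}$$

Define

$$b_k=\Delta_k/\gamma_k,\qquad v_k=x_k+b_kp_k,\qquad \rho_k=\max\{\|x_k\|,\|v_k\|\}.$$

Convexity gives $g_k^Tx_k\ge\Delta_k$. Hence, by (2.2), (2.3) and (2.8),

$$\|v_k\|^2-\|x_k+b_kp_{k-1}\|^2=\frac{b_k}{\|g_k\|^2}\big[b_k(2r_k-1)-2g_k^Tx_k\big]\le0. \tag{2.9}$$

In particular $\rho_1\le R$.

From (2.5), (2.8) and $\gamma_{k+1}\ge\gamma_k$ we obtain

$$s_k+b_{k+1}\le\frac{\sigma}{\sigma-1}\,\frac{\Delta_k-\Delta_{k+1}}{\gamma_k}+\frac{\Delta_{k+1}}{\gamma_k}=(1+\theta_k)b_k,\qquad \theta_k=\frac{\Delta_k-\Delta_{k+1}}{(\sigma-1)\Delta_k}.$$

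Thus $x_{k+1}$ and $x_{k+1}+b_{k+1}p_k$ both have the form $(1-\lambda)x_k+\lambda v_k$ with $0\le\lambda\le1+\theta_k$. Their norms are at most $(1+2\theta_k)\rho_k$. Using (2.9) at index $k+1$, and then $1-z\le-\ln z$, we get

$$\rho_{k+1}\le(1+2\theta_k)\rho_k\le(\Delta_k/\Delta_{k+1})^{2/(\sigma-1)}\rho_k .$$

Therefore $\rho_k\le R(\Delta_1/\Delta_k)^{2/(\sigma-1)}$. Since $b_k\|p_k\|\le2\rho_k$ and $b_k\ge\Delta_k/\sigma$, (2.7) follows. □

**Theorem 2.4** *Let Assumption 2.1 hold, and apply the FR method with line search (C). If $0<\epsilon\le\Delta_1$, then $\Delta_k\le\epsilon$ whenever*

$$k\ge2\sigma+16\sigma\,\frac{LR^2}{\epsilon}\Big(\frac{\Delta_1}{\epsilon}\Big)^{4/(\sigma-1)}. \tag{2.10}$$

*In particular, for any $N\ge1$, the choice $\sigma=2+4\ln N$ gives*

$$\Delta_N\le45\,(2+4\ln N)\,\frac{LR^2}{N}. \tag{2.11}$$

**Proof** Put $\Gamma=(\Delta_1/\epsilon)^{4/(\sigma-1)}$, and suppose that $\Delta_k>\epsilon$. For $2\sigma-1\le j<k$, Lemmas 2.2 and 2.3 give

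$$\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac{\sigma-1}{2L\|p_j\|^2\Delta_j^2}\ge\frac1{16\sigma LR^2\Gamma}.$$

Summation gives $1/\epsilon>(k-2\sigma)/(16\sigma LR^2\Gamma)$, so (2.10) fails.

For (2.11), let $\epsilon$ be its right-hand side. We may assume $\epsilon\le\Delta_1$. Since $\Delta_1\le LR^2/2$, we have $\Delta_1/\epsilon\le N$, and hence $\Gamma\le e$. The right-hand side of (2.10) is then at most $(1+16e)\sigma LR^2/\epsilon\le N$. □

We turn to the lower bound. It covers every method (1.1)–(1.2) for which

$$\alpha_k>0,\qquad \beta_k>0,\qquad \prod_{j=2}^k\beta_j\ge\frac{\|g_k\|^2}{2\|g_1\|^2}. \tag{2.12}$$

For the FR method the product equals $\|g_k\|^2/\|g_1\|^2$, so (2.12) asks only for positive stepsizes.

Put $c_k=(\|g_1\|^2\prod_{j=2}^k\beta_j)^{-1}$, $p_0=0$, $p_k=c_kd_k$ and $s_k=\alpha_k/c_k>0$. In place of (2.2) we have

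$$p_k=p_{k-1}-c_kg_k,\qquad x_{k+1}=x_k+s_kp_k,\qquad c_1\|g_1\|^2=1,\qquad 0<c_k\|g_k\|^2\le2. \tag{2.13}$$

Read $p_k$ as a momentum. Wherever $f$ is invariant under the rotations of a plane, (2.13) conserves the angular momentum in that plane, whatever the stepsizes. This mechanism underlies Powell's two-dimensional example [17]; see [13] for conservation laws of momentum flows.

Our function first forces a large angular momentum on the method. It then presents a tridiagonal chain of the kind used in [14, 15]. An angular momentum of order $m$ will slow the propagation along the chain by a factor of order $m$. A chain of length $m$ therefore takes of order $m^2$ iterations.

Let $m$ be an even integer larger than a sufficiently large absolute constant. Write

$$x=(w,t,y)\in\mathbb R^2\times\mathbb R\times\mathbb R^m,$$

with coordinates denoted by superscripts. Define the $m\times m$ matrix $A$ by $(Ay)^{(j)}=y^{(j)}-y^{(j+1)}$, where $y^{(m+1)}=0$. If $e_j$ are the coordinate vectors and $\mathbf 1$ is the vector of ones, then

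$$\|A\|\le2,\qquad A\mathbf 1=e_m,\qquad A^T\mathbf 1=e_1,\qquad |y^{(j)}|\le\sqrt m\,\|Ay\|. \tag{2.14}$$

We need three auxiliary functions. For a vector $z$ and a scalar $a$, let

$$\Psi(z,a)=\begin{cases}\frac12\|z\|^2,& a\le\|z\|,\\[2pt] \frac12\|z\|^2+\frac12(a-\|z\|)^2,&\|z\|\le a\le2\|z\|,\\[2pt] \frac14a^2,& a\ge2\|z\|.\end{cases}$$

Let $h(\zeta)=\int_0^\zeta\min\{\max\{\tau,0\},1\}\,d\tau$, and let

$$V(\xi,\eta)=\tfrac14(\xi-\eta)^2+\tfrac14\min\{\xi+\eta,0\}^2-\xi .$$

With the abbreviations

$$\zeta=1+w^{(1)}-2t,\qquad a=4+\frac{h(\zeta)-t}{m},\qquad \xi=\frac tm-5,\qquad \eta=\frac{y^{(1)}}{\sqrt m},$$

the objective and the starting point are

$$f(x)=\Psi\big((w,4Ay),a\big)+\frac{\|w\|^2}{2m^2}+\frac12\|Ay\|^2+V(\xi,\eta),\qquad x_1=\big((0,1),0,0\big). \tag{2.15}$$

We also use the simpler function $\bar f$ and the linear form $T$ given by

$$\bar f(x)=\frac\nu2\|w\|^2+\frac{17}2\|Ay\|^2+V(\xi,\eta),\qquad T(x)=\frac tm+\frac{\mathbf 1^Ty}{m^{3/2}},$$

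where $\nu=1+m^{-2}$.

**Lemma 2.5** *The function (2.15) has the following properties.*

*(i) It is strongly convex with modulus $1/(4m^2)$, and its gradient is Lipschitz with constant $210$.*

*(ii) $f\ge\bar f$ everywhere, and $f=\bar f$ on the half-space $T(x)>5$.*

*(iii) Its minimizer has $w^*=0$ and $y^{*(j)}=(m+1-j)/(17\sqrt m)$. Moreover, $\Delta_1\le23$ and*

$$f(x)-f(x^*)\ge\tfrac12\|w\|^2+\tfrac{17}2\|A(y-y^*)\|^2\qquad\text{for all }x. \tag{2.16}$$

**Proof** (i) We have $\nabla_z\Psi=\omega z$, where on the three pieces of $\Psi$, respectively,

$$(\omega,\Psi_a)=(1,\,0),\qquad (2-a/\|z\|,\ a-\|z\|),\qquad (0,\ a/2). \tag{2.17}$$

So $\nabla\Psi$ is continuous, $0\le\omega\le1$, and $0\le\Psi_a\le\max\{a-\|z\|,0\}$. On the middle piece the Hessian has the eigenvalues $\omega$ and $(3\pm\sqrt5)/2$. On the other pieces its eigenvalues lie in $[0,1]$. Hence $\Psi$ is convex and $\nabla\Psi$ is 3-Lipschitz. Since $\Psi$ is nondecreasing in $a$, and $a$ is convex in $x$, the first term of (2.15) is convex.

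It follows that $f-\frac12Q$ is convex, where

$$Q(x)=\|w\|^2/m^2+\|Ay\|^2+\tfrac12(t/m-\eta)^2 .$$

By (2.14), $\|y\|^2\le m^2\|Ay\|^2$ and $t^2\le2m^2[(t/m-\eta)^2+\|Ay\|^2]$. Thus $\|x\|^2\le4m^2Q(x)$, which gives the modulus.

The map $x\mapsto((w,4Ay),a)$ has a Jacobian of squared norm at most $64+10/m^2\le65$. Its only nonconstant row is $\nabla a$. This row is Lipschitz with constant $5/m$, and is locally constant unless $0\le\zeta\le1$. If $0\le\zeta\le1$, then $t\ge-\|w\|/2$, so $\Psi_a\le\max\{a-\|w\|,0\}\le5$. The gradient of the first term of (2.15) therefore has pointwise Lipschitz constant at most $3\cdot65+25/m\le200$ everywhere, and so is 200-Lipschitz. The other three terms contribute at most $1+4+1$.

(ii) The inequality follows from $\Psi(z,a)\ge\frac12\|z\|^2$. If $T(x)>5$, then (2.14) gives $-t/m\le\|Ay\|-5$. Hence $h(\zeta)\le1+\|w\|+2m\|Ay\|$, and

$$a\le\|w\|/m+3\|Ay\|\le\|(w,4Ay)\| .$$

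So the first piece of $\Psi$ applies.

(iii) Take $w^*,y^*$ as stated and $t^*=(7+\frac1{17})m$. There $\eta=\frac1{17}$ and $\xi=\eta+2$, so $V_\xi=0$ and $V_\eta=-1$. Also $17A^TAy^*=e_1/\sqrt m$. Hence $\nabla\bar f(x^*)=0$, and the convexity of $V$ gives (2.16) for $\bar f$. Since $T(x^*)>5$, part (ii) gives it for $f$. Finally, $f(x^*)=-35/34$ and $f(x_1)=21.5+O(1/m)$. □

Now fix any run of (2.13) on the function (2.15), and let $N=\lfloor10^{-6}m^2\rfloor$. Write

$$p_k=(u_k,\ q_k^{(0)},\ q_k^{(1)},\dots,q_k^{(m)}),$$

where $u_k\in\mathbb R^2$ corresponds to $w$ and $q_k^{(0)}$ corresponds to $t$. With $w\wedge u=w^{(1)}u^{(2)}-w^{(2)}u^{(1)}$, the angular momentum is

$$J_k=w_k\wedge u_k=w_{k+1}\wedge u_k .$$

By (2.13), with $J_0=0$,

$$J_k-J_{k-1}=-c_k\,w_k\wedge\nabla_wf(x_k). \tag{2.18}$$

Let $K$ be the first index with $t_K>5m$. If there is none up to $N$, put $K=N+1$.

**Lemma 2.6** *For $1\le k<K$ we have $y_k=y_{k+1}=0$, $q_k^{(1)}=\dots=q_k^{(m)}=0$, $t_k\ge0$, and*

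$$J_k\ge\frac m{128},\qquad q_k^{(0)}\ge\frac m{32},\qquad \|p_k\|\le m^3,\qquad \|w_k\|\le1+160m^3. \tag{2.19}$$

**Proof** At any point with $y=0$ and $t\le5m$ we have $V_\eta=0$ and $V_\xi=\xi-1$. Consequently $\nabla_yf=0$ and

$$\nabla_wf=(\omega+m^{-2})w+\frac{\Psi_ah'(\zeta)}m\,e_1,\qquad -\partial_tf=\frac{1-\xi+\Psi_a(1+2h'(\zeta))}{m}\ge\frac1m. \tag{2.20}$$

By induction the $y$-components of the iterates and of $p_k$ vanish as stated, while $q_k^{(0)}$ and $t_k$ increase.

At $x_1$ we have $\omega=0$, $h'=1$, $\xi=-5$ and $2\le\Psi_a\le3$. So $\|g_1\|\le16/m$ and $c_1\ge m^2/256$. This gives $J_1\ge m/128$ and $q_1^{(0)}\ge m/32$. By (2.18) and (2.20),

$$J_k-J_{k-1}=c_k\,w_k^{(2)}\,\Psi_ah'/m,$$

with $\Psi_ah'$ evaluated at $x_k$. We show that this increment is never negative.

First consider the indices with $t_k\le3$. We claim that

$$\|w_k-w_1\|\le t_k/4,\qquad \|u_k\|\le q_k^{(0)}/4. \tag{2.21}$$

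The first inequality holds for $k=1$. If it holds at $k$, then $\|w_k\|\le7/4$ and $7/2\le a\le6$. Hence $\omega=0$ and $\Psi_a\le3$, and (2.20) gives

$$4m\|\nabla_wf\|\le4\Psi_ah'+8/m\le5+3\Psi_ah'\le-m\,\partial_tf .$$

Summing over the iterations so far gives the second inequality at $k$. That in turn gives the first at $k+1$. This proves (2.21), and therefore $w_k^{(2)}\ge1/4$ while $t_k\le3$.

Next let $t_k>3$. If $\zeta\le0$, then $h'=0$. If $\zeta>0$, then $\|w_k\|>5$ and $a\le4+\|w_k\|/m<\|w_k\|$, so $\Psi_a=0$. In both cases the increment vanishes. Thus $J_k\ge J_1$.

Finally, (2.13) and (2.20) give $\|p_k\|\le\sum_{i\le k}2/\|g_i\|\le2mN\le m^3$. Also $\sum_{i<k}s_i\le t_k/q_1^{(0)}\le160$. Together these give the bound on $\|w_k\|$. □

After iteration $K$, two things must be shown. The far end of the chain must remain almost at rest, and the iterates must never return to the region where the angular momentum could be cancelled. Each fact is needed for the other, so we prove them together. The exponentially weighted estimate below is in the spirit of the propagation bounds of Lieb and Robinson [12].

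**Lemma 2.7** *For $K\le k\le N$ we have $T(x_k)>5$ and*

$$|y_k^{(j)}|\le2^{m/8-j-1}\,\|w_k\|,\qquad j=1,\dots,m. \tag{2.22}$$

**Proof** Suppose that $K\le N$. Extend the chain by setting $y^{(0)}=t-5m$ and $y^{(-1)}=1$, with $q_k^{(-1)}=0$. Let $\partial_j$ be the derivative with respect to $y^{(j)}$, and put $\partial_{-1}\bar f=0$.

The matrix $A^TA$ is tridiagonal with entries of modulus at most 2. Also $|V_\eta|\le|\xi|+|\eta|$ and $|V_\xi|\le|\xi|+|\eta|+1$. Hence, for $-1\le j\le m$,

$$|\nu y^{(j)}-\partial_j\bar f|\le40\big(|y^{(j-1)}|+|y^{(j)}|+|y^{(j+1)}|\big). \tag{2.23}$$

Here and below, terms with index $-2$ or $m+1$ are zero.

Define the vectors $W_k^{j}\in\mathbb R^2$ and their weighted sum by

$$W_k^{j}=q_k^{(j)}w_k-y_k^{(j)}u_k=q_k^{(j)}w_{k+1}-y_{k+1}^{(j)}u_k,\qquad E_k=\sum_{j=-1}^m2^{j+1}\|W_k^{j}\| .$$

The two expressions for $W_k^j$ agree for every value of $s_k$. This is why the stepsizes do not enter the estimates. By Lemma 2.6, only the terms $j=-1,0$ contribute to $E_{K-1}$, and $E_{K-1}\le400m^6$.

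Put $J=J_{K-1}\ge m/128$. We prove by induction on $k$, for $K\le k\le N$, that

$$\begin{gathered}T(x_k)>5,\qquad J_{k-1}=J,\\ E_{k-1}\le400m^6(1+280/J)^{k-K},\qquad T(p_{k-1})\ge\tfrac1{32}-(k-K)2^{-m/2}.\end{gathered} \tag{2.24}$$

For $k=K$ this follows from Lemma 2.6. Assume that it holds at $k$.

By Lemma 2.5(ii), $g_k=\nabla\bar f(x_k)$. In particular $\nabla_wf(x_k)=\nu w_k$. So $J_k=J$ by (2.18), and (2.13) gives

$$c_k\|w_k\|^2\le2. \tag{2.25}$$

The second expression for $W_{k-1}^j$ gives $w_k\wedge W_{k-1}^j=-Jy_k^{(j)}$. Therefore

$$|y_k^{(j)}|\le\|w_k\|\,\|W_{k-1}^j\|/J,\qquad -1\le j\le m. \tag{2.26}$$

Since $280N/J\le0.036m<(m/16)\ln2$, we have $E_{k-1}\le2^{m/8}$ for large $m$. As $J\ge1$, (2.26) now yields (2.22), and indeed yields it for all $-1\le j\le m$.

Next, (2.13) gives

$$W_k^j=W_{k-1}^j+c_k\big(\nu y_k^{(j)}-\partial_j\bar f(x_k)\big)w_k .$$

Combining this with (2.23), (2.25) and (2.26), we obtain

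$$\|W_k^j\|\le\|W_{k-1}^j\|+\frac{80}J\big(\|W_{k-1}^{j-1}\|+\|W_{k-1}^j\|+\|W_{k-1}^{j+1}\|\big).$$

Multiplying by $2^{j+1}$ and summing gives $E_k\le(1+280/J)E_{k-1}$.

It remains to control $T$. Since $V_\xi+V_\eta=\min\{\xi+\eta,0\}-1<0$ and $A\mathbf 1=e_m$,

$$T(g_k)=\frac{V_\xi+V_\eta}{m^2}+\frac{17y_k^{(m)}}{m^{3/2}}\le|y_k^{(m)}| .$$

Multiply the cases $j=m$ and $j=-1$ of (2.22), recall that $y_k^{(-1)}=1$, and use (2.25). This gives

$$c_k|y_k^{(m)}|\le2^{m/4-m-1}c_k\|w_k\|^2\le2^{-m/2}.$$

Hence $T(p_k)\ge T(p_{k-1})-2^{-m/2}$. Since $N2^{-m/2}<1/32$, it follows that $T(p_k)>0$. As $s_k>0$, we get $T(x_{k+1})>T(x_k)>5$. This establishes (2.24) at $k+1$. □

**Theorem 2.8** *There is an absolute constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there are a dimension $n\le\sqrt\kappa$, a point $x_1\in\mathbb R^n$, and a $\mu$-strongly convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient and $L/\mu\le\kappa$, such that every method (1.1)–(1.2) satisfying (2.12) has*

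$$\Delta_k\ge10^{-4}\Delta_1>0\qquad\text{for all }k\le10^{-9}\kappa. \tag{2.27}$$

*In particular, (2.27) holds for the FR method with every sequence of positive stepsizes.*

**Proof** Let $m$ be the largest even integer with $840m^2\le\kappa$, and take (2.15). By Lemma 2.5(i), $L/\mu\le\kappa$. For large $\kappa$ we have $n=m+3\le\sqrt\kappa$ and $m^2\ge\kappa/1000$. So it suffices to consider $k\le N$.

If $\|w_k\|>1$, then $\Delta_k\ge1/2$ by (2.16). Otherwise Lemmas 2.6 and 2.7 give $|y_k^{(m/2)}|\le1$, whereas $y^{*(m/2)}\ge\sqrt m/34$. By (2.14),

$$\|A(y_k-y^*)\|\ge\frac1{34}-\frac1{\sqrt m}\ge\frac1{35}.$$

Then (2.16) gives $\Delta_k\ge17/2450$. Since $\Delta_1\le23$, (2.27) follows in both cases. □

Theorems 2.4 and 2.8 together answer the question of Section 1. In the next statement the worst case is taken over functions and starting points in all dimensions. The best stepsizes may be chosen separately for each problem.

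**Corollary 2.9** *(i) Let $\mathcal E_N$ be the supremum, over all problems satisfying Assumption 2.1, of*

$$\inf_{\alpha_1,\alpha_2,\ldots>0}\ \min_{k\le N}\ \frac{\Delta_k}{LR^2}$$

*for the FR method. There is an absolute constant $c>0$ such that, for all $N\ge1$,*

$$\frac cN\le\mathcal E_N\le\frac{45(2+4\ln N)}N .$$

*(ii) Fix $0<\delta<10^{-4}$. On strongly convex functions with $L/\mu\le\kappa$, the worst-case number of iterations that the FR method needs, with its best positive stepsizes, to reach $\Delta_k\le\delta\Delta_1$ is $\Theta(\kappa)$ as $\kappa\to\infty$. The implied constants may depend on $\delta$.*

**Proof** (i) The upper bound is (2.11). For the lower bound, apply Theorem 2.8 with $\kappa=\max\{\kappa_0,10^9N\}$ and $R=\|x_1-x^*\|$. Strong convexity gives $\Delta_1\ge\mu R^2/2\ge LR^2/(2\kappa)$.

(ii) The lower bound is Theorem 2.8. For the upper bound, use (2.10) with $\epsilon=\delta\Delta_1$ and $\sigma=2+4\ln(1/\delta)$, and note again that $LR^2\le2\kappa\Delta_1$ for $R=\|x_1-x^*\|$. □

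## 3. Some Discussions

Line search (C) is far from exact. After the first $2\sigma$ iterations it accepts a step when the directional derivative has lost only a fraction of order $1/\sigma$ of its size. It therefore gives up finite termination on quadratics. In return it has a polynomial bound on every function satisfying Assumption 2.1. By Corollary 2.9, no other positive stepsizes improve the worst-case rate by more than a logarithm. We have made no numerical comparison.

Theorem 2.8 also covers every method with $\beta_k\ge\beta_k^{FR}$ and positive stepsizes. It covers the DY method under the strong Wolfe conditions as well. In that case the product in (2.12) equals $-g_k^Td_k/\|g_1\|^2$ (see [6]), and

$$-g_k^Td_k=\|g_k\|^2\,\frac{-g_{k-1}^Td_{k-1}}{d_{k-1}^T(g_k-g_{k-1})}\ge\frac12\|g_k\|^2 .$$

The theorem does not extend to the PRP method. As $\alpha_k\to0$ we have $\beta_{k+1}^{PRP}\to0$. By inserting very short steps, that method can follow any finite run of steepest descent as closely as desired, using twice as many iterations. For each problem it therefore has positive stepsizes that attain the rates of [2, 3]. This separates the FR and PRP formulas without reference to a particular line search.

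Several questions remain. We do not know whether the logarithm in Corollary 2.9(i) is necessary. Theorem 2.4 does not give linear convergence on strongly convex functions, and we do not know whether some line search gives the FR method a linear rate depending only on $\kappa$. The proof of Theorem 2.8 needs positive stepsizes and a dimension that grows with $\kappa$. Finally, our arguments say nothing about the Hestenes-Stiefel method, about which [5] also asks.
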